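# Attainable and unattainable tail asymptotics for fluid models driven by an M/M/c queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu and Zhao found three types of exact tail asymptotics for a fluid queue driven by an $M/M/c$ queue when the net input rate is constant while all servers are busy. We keep the driving queue and let the rates vary, subject to stability. Suppose the rates are negative below state $c$ and lie between two positive constants from state $c$ on. Then the possible tails, up to a constant factor and asymptotic equivalence, are exactly the exponentially decaying completely monotone functions. In contrast, no integrable rates, whatever their signs, give a regularly varying tail of negative index. A tail of the same order as such a function must oscillate around it by at least an explicit factor. For pure powers, geometric rates attain this factor.

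## 1 Introduction

In a Markov-modulated fluid queue, the buffer content $X(t)$ moves at rate $r_{Z(t)}$ and is reflected at zero, where $Z(t)$ is a Markov chain. The quantity of main interest is the stationary tail $T(x)=P\{X>x\}$. For a finite irreducible chain it is asymptotically exponential. Infinite chains allow other behaviour.

Virtamo and Norros [17] and Adan and Resing [1] solved the model driven by an $M/M/1$ queue with two rates. Van Doorn and Scheinhardt [16] treated birth-death processes with orthogonal polynomials, and Knessl and Dominici [12] studied linear rates. Li, Liu and Zhao [13] took $Z$ to be the $M/M/c$ queue, with
$$r_i=i-c\quad(i<c),\qquad r_i=r>0\quad(i\ge c).\tag{1.1}$$
Under an assumption on the zeros of an auxiliary function, they showed that $T(x)$ is asymptotic to a multiple of
$$x^{k-1}e^{-\alpha^*x},\qquad x^{-1/2}e^{-\alpha^*x}\qquad\text{or}\qquad x^{-3/2}e^{-\alpha^*x},\tag{1.2}$$
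where $k\ge1$ is an integer. The survey [18] gives the same classification. We know of no work that determines which tails this queue can produce with other rates.

Power tails arise in fluid queues with regularly varying activity periods [5]. Markov models usually imitate them by exponentials with geometrically spaced exponents [4, 10], and the relative error of that approximation is log-periodic [3, 14]. An infinite chain with freely chosen rates might be expected to remove the error. For the $M/M/c$ queue it cannot.

We fix any $M/M/c$ queue with load $\varrho<1$ and prove two results on how far (1.2) extends.

1. **All tails for bounded rates.** Consider stable rates that are negative for $i<c$ and lie between positive constants for $i\ge c$. Up to a constant factor and asymptotic equivalence, their tails are exactly the functions $h(x)e^{-\gamma x}$ with $\gamma>0$, $h$ completely monotone and $\log h(x)=o(x)$ (Theorem 5.4). For $\gamma<\alpha^*$, every such $h$ is obtained by changing (1.1) on a set of states of arbitrarily small density (Theorem 5.3). So no finite list of types exists in this class.

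2. **A sharp lower bound for power tails.** Allow all stable integrable rates. If $T$ has the order of a function $V$ that is regularly varying with index $-\beta<0$, then
$$\frac{\limsup T/V}{\liminf T/V}\ \ge\ \frac{\max\Theta}{\min\Theta}>1,\qquad \Theta(x)=\sum_{k\in\mathbb Z}(q^kx)^\beta e^{-q^kx},\quad q=\varrho^{-1/(\beta+1)}$$
(Theorem 5.1). Equality is attained for $V(x)=x^{-\beta}$ (Theorem 5.2).

The first result rests on an inverse spectral problem. Prescribing spectra through weakly coupled wells is an idea of Colin de Verdière [6], and Friedland [9] used topological degree for inverse eigenvalue problems. Here the spectral weights must be prescribed too, uniformly in the number of wells. The second result combines a truncation of the queue with the classical alternation argument of approximation theory.

Section 2 sets up the model. Sections 3 and 4 contain the lemmas for the lower bound and the construction, respectively. The theorems are proved in Section 5 and specialized in Section 6. Section 7 lists what remains open.

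## 2 Model description and basic equations

The chain $Z$ has birth rate $\lambda$ and death rates $\mu_i=\min(i,c)\mu$, with $\varrho=\lambda/(c\mu)<1$. Its stationary law $\xi$ satisfies $\xi_{i+1}=\varrho\xi_i$ for $i\ge c-1$. We call real rates $(r_i)$

- *admissible* if $\sum\xi_i|r_i|<\infty$ and $\sum\xi_ir_i<0$;
- *threshold rates* if, in addition, $r_i<0$ for $i<c$ and $\inf_{i\ge c}r_i>0$;
- *regular* if they are bounded threshold rates.

We write $P_i$ for the chain started at $i$ and $P$ for the stationary chain. The letter $C$ denotes positive constants that may change from line to line.

Put $S(t)=\int_0^tr_{Z(u)}\,du$, $\tau_x=\inf\{t:S(t)>x\}$ and $g_i(x)=P_i\{\tau_x<\infty\}$. For admissible rates, Loynes' representation and reversibility give
$$T(x)=P\{\tau_x<\infty\}=\sum_i\xi_ig_i(x).\tag{2.1}$$
Conditioning on the first jump gives, in the sense of distributions on $x>0$,
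$$r_ig_i'=\lambda g_{i+1}-(\lambda+\mu_i)g_i+\mu_ig_{i-1}.\tag{2.2}$$

Let $R=\operatorname{diag}(r_i)$. Let $A$ be minus the symmetrized generator, so that $A_{ii}=\lambda+\mu_i$ and $A_{i,i+1}=A_{i+1,i}=-\sqrt{\lambda\mu_{i+1}}$. It is bounded and nonnegative on $\ell^2$, whose unit vectors we denote by $e_i$. For $r>0$ we use the notation of [13]:
$$\alpha_{1}=\frac{(\sqrt{c\mu}-\sqrt\lambda)^2}{r},\qquad \alpha_{2}=\frac{(\sqrt{c\mu}+\sqrt\lambda)^2}{r},\qquad\Delta(\alpha)=(\lambda+c\mu-\alpha r)^2-4c\lambda\mu .$$
The restriction $A_+$ of $A$ to $\{i\ge c\}$ has spectrum $[r\alpha_1,r\alpha_2]$.

For threshold rates, let $U$ be the increase of $S$ during a passage from $c$ to $c-1$, and $D$ its decrease during a passage from $c-1$ to $c$. They are independent and $EU<ED$. If $W$ is the supremum of the random walk with steps $U-D$, then $g_{c-1}(x)=P\{W>x\}$.

When time is measured by the level, $U$ is the absorption time of the chain on $\{i\ge c\}$ whose rates out of $i$ are divided by $r_i$. Its density is therefore
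$$f_U(x)=\frac{c\mu}{r_c}\langle e_c,e^{-x\mathcal J}e_c\rangle,\qquad \mathcal J=R_+^{-1/2}A_+R_+^{-1/2},\tag{2.3}$$
where $R_+$ is the restriction of $R$. This density is completely monotone.

## 3 Approximation by exponential sums

Fix $\beta>0$ and put $q=\varrho^{-1/(\beta+1)}$. For $p>1$ define
$$\Theta_p(x)=\sum_{k\in\mathbb Z}(p^kx)^\beta e^{-p^kx},\qquad \Omega(p)=\frac{\max_{x>0}\Theta_p(x)}{\min_{x>0}\Theta_p(x)}.$$
The series converges locally uniformly and $\Theta_p(px)=\Theta_p(x)$, so $\Omega$ is continuous. The Fourier expansion in $\log x$ is
$$\Theta_p(x)=\frac1{\log p}\sum_{n\in\mathbb Z}\Gamma\Big(\beta+\frac{2\pi \mathrm in}{\log p}\Big)x^{-2\pi\mathrm in/\log p}.\tag{3.1}$$
Since $\Gamma$ has no zeros, $\Omega(p)>1$.

An *$N$-term sum* is a real linear combination of at most $N$ functions $e^{-ux}$ with $u$ real. By Rolle's theorem, a nonzero $N$-term sum has fewer than $N$ real zeros.

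**Lemma 3.1.** *Let the rates be admissible, let $T(x)\le x^{-\beta+o(1)}$, and let $\epsilon>0$. There are $\eta,x_0>0$ and $N$-term sums $T_N$ such that, for every $N\ge1$,*
$$|T(x)-T_N(x)|\le x^{-\beta-\eta}\qquad\text{for }x_0\le x\le q^{N/(1+4\epsilon)}.$$

*Proof.* We first show that late overflows are negligible:
$$P\{x^{1+3\epsilon}<\tau_x<\infty\}\le x^{-\beta(1+\epsilon)+o(1)}.\tag{3.2}$$
Let $\theta_0$ be the hitting time of state $0$, and let $\theta_1<\theta_2<\cdots$ be the later entrance times to $0$. The increments of $Y_k=S(\theta_k)$ are i.i.d. with negative mean. Put $n=\lceil x^{1+2\epsilon}\rceil$ and $m=\lceil\log^2x\rceil$. Since $\theta_0$ and $\theta_1-\theta_0$ have moments of all orders, Minkowski's and Markov's inequalities show that $P\{\theta_{mn}>x^{1+3\epsilon}\}$ decays faster than every power of $x$.

On $\{\theta_{mn}<\tau_x<\infty\}$ we have $Y_{kn}\le x$ for $0\le k\le m$, and one of the following occurs.

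- Some $Y_{kn}$ with $k\le m$ is below $-x^{1+\epsilon}$. Then $S$ rises by more than $x^{1+\epsilon}$ after time $\theta_{kn}$. This has probability at most $(m+1)g_0(x^{1+\epsilon})\le(m+1)T(x^{1+\epsilon})/\xi_0$.
- All $m$ increments $Y_{kn}-Y_{(k-1)n}$ are at least $-2x^{1+\epsilon}$. By independence and the law of large numbers, this has probability at most $2^{-m}$ for large $x$.

This proves (3.2).

Now let $\mathbf e$ be an independent exponential time of rate $s=q^{-N}$, and let $H$ be the first time that $Z\ge N$. Define $T_N(x)=P\{\tau_x<\min(\mathbf e,H)\}$. Then
$$0\le T(x)-T_N(x)\le P\{x^{1+3\epsilon}<\tau_x<\infty\}+sx^{1+3\epsilon}T(x)+P\{H\le\mathbf e\}.$$
Counting jumps from $N-1$ to $N$ gives
$$P\{H\le\mathbf e\}\le\sum_{i\ge N}\xi_i+\lambda\xi_{N-1}/s\le C(\varrho q)^N=Cs^\beta .$$
In the stated range $s\le x^{-1-4\epsilon}$, so the error bound holds for any $\eta<\epsilon\min(1,\beta)$, with $x_0$ independent of $N$.

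It remains to show that $T_N$ is an $N$-term sum. Put $w_i(x)=\xi_i^{1/2}P_i\{\tau_x<\min(\mathbf e,H)\}$ for $i<N$. The killed version of (2.2) is $R_Nw'=-(A_N+s)w$, where the subscript denotes the leading $N\times N$ block. Since $A_N+s$ is positive definite, $(A_N+s)^{-1}R_N$ is diagonalizable with real eigenvalues. In an eigenbasis each coordinate $y$ solves $d\,y'=-y$ with $d$ real. So it is zero or a multiple of one real exponential. ∎

**Lemma 3.2.** *Let $V$ be regularly varying with index $-\beta$, and let $f$ satisfy $0<\liminf f/V\le\limsup f/V<\infty$. Suppose there are $\bar p>1$, $\eta,x_0>0$ and $N$-term sums $f_N$ with $|f(x)-f_N(x)|\le x^{-\beta-\eta}$ on $[x_0,\bar p^N]$ for all $N$. Then*
$$\limsup f/V\ \ge\ \Omega(p)\liminf f/V\qquad\text{for }1<p<\bar p .$$

*Proof.* Suppose not. Then there is $b>0$ with
$$b\min\Theta_p<\liminf f/V\le\limsup f/V<b\max\Theta_p .$$
Let $u_+,u_-\in[1,p)$ be a maximum point and a minimum point of $\Theta_p$. Put
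$$F_m(x)=b\sum_{k=k_0}^mV(p^k)e^{-x/p^k}.$$
Here $k_0\ge1$ is so large that Potter's bound $V(y)/V(x)\le2\max\{(x/y)^{\beta/2},(x/y)^{3\beta/2}\}$ holds for $x,y\ge p^{k_0}$. By dominated convergence,
$$F_m(p^ju_\pm)/V(p^ju_\pm)\to b\,\Theta_p(u_\pm)\qquad\text{as }j\to\infty,\ m-j\to\infty .$$

Take $m=\lfloor N\log\bar p/\log p\rfloor$. Since $x^{-\beta-\eta}=o(V(x))$, there is $j_0$, independent of $N$, such that $F_m-f_N$ is positive at $p^ju_+$ and negative at $p^ju_-$ whenever $j_0\le j\le m-j_0$. So this $(m+N)$-term sum has more than $2(m-2j_0)$ zeros. Hence $m\le N+4j_0$, which is false for large $N$. ∎

## 4 Spectral analysis for regular rates

We repeatedly use the following elementary fact. Let $\omega$ be a measure on $[0,\infty)$ with finite Laplace transform, and let $\gamma=\min\operatorname{supp}\omega$. The asymptotics of $\int e^{-ux}\omega(du)$ depend only on the restriction of $\omega$ to a neighbourhood of $\gamma$. For continuous, polynomially bounded $\varphi$,
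$$\int\varphi(u)e^{-ux}\omega(du)\Big/\int e^{-ux}\omega(du)\to\varphi(\gamma)\qquad(x\to\infty).\tag{4.1}$$

**Lemma 4.1.** *Let the rates be regular.*

*(i) There is a finite measure $\omega\neq0$ with $\min\operatorname{supp}\omega>0$ such that $P\{W>x\}=\int e^{-ux}\omega(du)$.*

*(ii) $T(x)\sim C\,P\{W>x\}$.*

*(iii) There is a function $v$, analytic in $\Re\alpha>0$ and positive on $(0,\infty)$, such that*
$$\int_0^\infty\langle e_{c-1},e^{-t(A-\alpha R)}e_{c-1}\rangle\,dt=v(\alpha)\,Ee^{\alpha W}\le\infty\qquad(\alpha>0).$$

*Proof.* (i) This is a classical argument; compare [11]. By Lemma A.1(i), the ladder height law $G_+$ has a density that is a mixture of the shifts $f_U(\cdot+y)$, $y\ge0$. This density is completely monotone. Hence $\hat G(\alpha)=\int e^{\alpha x}G_+(dx)$ belongs to the class in Lemma A.2, and $\hat G<1$ on $(-\infty,0)$. So $\hat G/(1-\hat G)$ belongs to the same class, which says that $W$ has a completely monotone density on $(0,\infty)$. As the rates are bounded, $Ee^{\alpha(U-D)}<1$ for small $\alpha>0$. Therefore $\gamma=\min\operatorname{supp}\omega>0$.

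(ii) For $i\le c-1$ we have $g_i(x)=\int\varphi_i(u)e^{-ux}\omega(du)$, where $\varphi_i$ is the Laplace transform of the amount drained on the way from $i$ to $c-1$. Equation (2.2) extends this formula recursively to all $i$, with continuous, polynomially bounded $\varphi_i$. By (4.1), each ratio $g_i/g_{c-1}$ converges.

To sum over $i$ we need a dominating bound. Let $H_i$ be the hitting time of $i>c$. With probability at least $C\varrho^i$, the chain started at $c-1$ jumps up and reaches $i$ before returning. Given such a sequence of jumps, it has at least $i-c$ independent holding times of rate $\lambda+c\mu$ in states $\ge c$. By the law of large numbers, $P_{c-1}\{S(H_i)\ge\delta i\}\ge C\varrho^i$ for some $\delta>0$ and all large $i$. Hence
$$C\varrho^ig_i(x)\le g_{c-1}(x+\delta i)\le e^{-\gamma\delta i}g_{c-1}(x).$$
Dominated convergence in (2.1) gives (ii).

(iii) By the Feynman–Kac formula, the left side is $\int_0^\infty E_{c-1}[e^{\alpha S(t)};Z(t)=c-1]\,dt$. Multiplied by $\lambda$, this is the expected sum of $e^{\alpha S}$ over the jumps from $c-1$ to $c$. That sum equals $Ee^{-\alpha D}\sum_{n\ge0}(Ee^{\alpha(U-D)})^n$. By Lemma A.1(i), the claim holds with $v(\alpha)=C\,Ee^{-\alpha D}\int e^{\alpha y}\,\mathcal U_-(dy)$. ∎

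The next lemma solves the inverse spectral problem for a perturbed Jacobi matrix. The permitted size of the perturbation does not depend on the dimension.

**Lemma 4.2.** *Let $\Lambda\ge2$, $n\ge1$ and $\mathcal Z=(0,1]^{n-1}\times[-1,1]^n$. For $z=(a,b)\in\mathcal Z$, let $M(s)=J-s+\mathcal E(s)$ be $n\times n$ matrices with the following properties.*

*(a) $J$ is symmetric and tridiagonal, with $J_{kk}=\eta_kb_k$ and $J_{k,k+1}=-\eta_k'a_k$ for continuous $\eta_k,\eta'_k:\mathcal Z\to[1/\Lambda,\Lambda]$.*

*(b) $\mathcal E$ is continuous in $(s,z)$, analytic in $|s|<6\Lambda$, and real symmetric for real $s$. Moreover $\|\mathcal E\|\le1/(4\Lambda)$.*

*(c) If $l\le k<m$, then $\mathcal E_{lm}\to0$ uniformly as $a_k\to0$.*

*Then, for $|s|\le4\Lambda$,*
$$[M(s)^{-1}]_{11}=\int\frac{\sigma_z(dt)}{t-s}+F_z(s),\tag{4.2}$$
*where $\sigma_z$ is a positive measure with at most $n$ atoms and mass in $[\frac23,\frac43]$, and $F_z$ is analytic with $|F_z|\le2$. Every probability measure $\nu$ consisting of exactly $n$ atoms in $[0,1/(2\Lambda)]$ is proportional to some $\sigma_z$.*

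*Proof.* We have $\|J\|\le3\Lambda$, and Cauchy's estimate gives $\|\mathcal E'\|\le\frac14$ on $|s|\le5\Lambda$. In the upper half of this disc $\Im M(s)\le-\frac34\Im s$. So $M$ is invertible there and $\Im M^{-1}\ge0$.

For real $s$, each ordered eigenvalue of $M(s)$ is strictly decreasing, with Lipschitz constant $\frac54$. Hence $M$ is singular at no more than $n$ points, all real and of modulus at most $3\Lambda+\frac18$. The sign of $\Im M^{-1}$ makes the poles of $[M^{-1}]_{11}$ simple, with negative residues. This gives (4.2).

On $|s|=4\Lambda$ we have $\|(J-s)^{-1}\|\le1/\Lambda$ and $\|M^{-1}-(J-s)^{-1}\|\le1/(3\Lambda^3)$. Integrating over this circle bounds the mass of $\sigma_z$, and the maximum principle bounds $F_z$.

For the last assertion, let $J^0$ be the matrix in (a) with $\eta_k=\eta_k'=1$. For $0\le\theta\le1$ put
$$M_\theta=(1-\theta)M+\theta(J^0-s),\qquad J_\theta=(1-\theta)J+\theta J^0 .$$
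Each $M_\theta$ satisfies (a)–(c). Let $\Psi_\theta(z)\in\mathbb R^{2n-1}$ list the moments of orders $1,\dots,2n-1$ of its measure, normalized to mass one. These moments are ratios of integrals over $|s|=4\Lambda$, so they are continuous in $(\theta,z)$. Let $\Psi^*$ list the same moments of $\nu$.

Two measures with at most $n$ atoms coincide if their moments of orders $0,\dots,2n-1$ agree. So $\Psi_\theta(z)=\Psi^*$ exactly when the normalized measure is $\nu$. We claim that all solutions of this equation lie in a compact subset of the interior of $\mathcal Z$.

First, at a solution $M_\theta$ is singular at $n$ distinct points of $[0,1/(2\Lambda)]$. So every ordered eigenvalue vanishes in that interval, and $\|M_\theta(0)\|\le5/(8\Lambda)$. It follows that $\|J_\theta\|\le7/(8\Lambda)$, and hence $a_k,|b_k|\le\frac78$.

Second, suppose that $a_k\to0$ along a sequence of solutions. By Montel's theorem and (c), a subsequence of the $M_\theta$ converges to a block-diagonal matrix function. The proof of (4.2) applies to its leading $k\times k$ block. Thus $\nu$ has the moments of a measure with at most $k<n$ atoms, which is impossible. This proves the claim.

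For $\theta=1$ the measure is the spectral measure of the Jacobi matrix $J^0$ at its first coordinate. Jacobi matrices with negative off-diagonal entries correspond bijectively to probability measures with $n$ atoms. The matrix corresponding to $\nu$ has norm at most $1/(2\Lambda)<1$. So $\Psi_1$ is continuous, injective and takes the value $\Psi^*$, and its Brouwer degree at $\Psi^*$ is $\pm1$. By homotopy invariance, $\Psi_0$ also takes the value $\Psi^*$. ∎

We now realize such matrices by rates. Let $R^0$ consist of admissible rates (1.1), and let $\alpha^*$ be the decay rate of their tail. By (2.3), $Ee^{\alpha U}=\infty$ for $\alpha>\alpha_1$, so $\alpha^*\le\alpha_1$.

For $0<\alpha<\alpha^*$, the essential spectrum of $A-\alpha R^0$ starts at $r(\alpha_1-\alpha)>0$. If its lowest spectral point were nonpositive, it would be an eigenvalue with a strictly positive eigenvector. The integral in Lemma 4.1(iii) would then diverge, although $Ee^{\alpha W}<\infty$. Hence $G_\alpha=(A-\alpha R^0)^{-1}$ is bounded and positive definite, and its entries are positive.

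Fix $\gamma\in(0,\alpha^*)$. For complex $\alpha$ near $\gamma$, define $\kappa_\alpha$ by $2\sqrt{c\lambda\mu}\cosh\kappa_\alpha=\lambda+c\mu-\alpha r$ and $\Re\kappa_\alpha>0$. Write $\kappa=\kappa_\gamma$. Solving the constant-coefficient recursion and using symmetry gives
$$G_\alpha(i,j)=\Delta(\alpha)^{-1/2}e^{-\kappa_\alpha|i-j|}+d(\alpha)e^{-\kappa_\alpha(i+j)}\qquad(i,j\ge c),\tag{4.3}$$
with $d$ analytic near $\gamma$.

A *well* at a real position $y$ is the diagonal matrix $B^y$ with entries $B_i^y=t(y)(1-|i-y|)^+$. We associate with it the matrix
$$K^y_{ij}(\alpha)=\alpha\Delta(\alpha)^{-1/2}\sqrt{B^y_iB^y_j}\;e^{-\kappa_\alpha|i-j|},$$
which is supported on at most two states. Choose $t(y)>0$ so that the largest eigenvalue of $K^y(\gamma)$ is $1$. The diagonal entries of $K^y(\gamma)$ are then at most $1$, so
$$B_i^y\le\sqrt{\Delta(\gamma)}/\gamma.\tag{4.4}$$
A $2\times2$ computation shows that the other eigenvalues lie in $[0,\tanh(\kappa/2)]$. The nonnegative unit eigenvector $\phi^y$ for the eigenvalue $1$ is continuous in $y$.

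Let $L$ be a large integer and $\varepsilon=e^{-\kappa L}$. For $z=(a,b)\in\mathcal Z$ put
$$y_1=L,\qquad y_{k+1}=y_k+L-\frac{\log a_k}{\kappa},\qquad B=\sum_{k=1}^n(1-\varepsilon b_k)B^{y_k},\qquad R=R^0+B.\tag{4.5}$$

**Lemma 4.3.** *There is $\Lambda\ge2$ with the following property. For all large $L$ and all $n$, there are matrices $M(s)$ satisfying (a)–(c) of Lemma 4.2 such that, for $\alpha=\gamma+\varepsilon s$ with $-4\Lambda\le s\le-3\Lambda-1$:*

*(i) $A-\alpha R$ is bounded below by a positive constant independent of $n$ and $z$;*

*(ii) $\langle e_{c-1},(A-\alpha R)^{-1}e_{c-1}\rangle=f_1(\alpha)+f_2(\alpha)[M(s)^{-1}]_{11}$.*

*The functions $f_1,f_2$ are analytic for $|s|<6\Lambda$. For real $s$ they are real and $f_2>0$. They depend on $(n,z)$ only through $b_1$, and continuously.*

*Proof.* Put $K(\alpha)=\alpha B^{1/2}G_\alpha B^{1/2}$. This operator is analytic and uniformly bounded in a fixed disc about $\gamma$. Define
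$$\chi(y)=\langle\phi^y,\partial_\alpha K^y(\gamma)\phi^y\rangle,$$
$$w(y,y')=\frac{\gamma}{\sqrt{\Delta(\gamma)}}\Big(\sum_i\phi_i^y\sqrt{B_i^y}\,e^{\kappa(i-y)}\Big)\Big(\sum_j\phi_j^{y'}\sqrt{B_j^{y'}}\,e^{-\kappa(j-y')}\Big).$$
Both functions are continuous and have period $1$ in each variable. Both are positive; for $\chi$ this holds because $\Delta(\alpha)$ and $\kappa_\alpha$ decrease in $\alpha$. Put $\chi_k=\chi(y_k)$, and let $J$ be the symmetric tridiagonal matrix with
$$J_{kk}=\frac{b_k}{\chi_k},\qquad J_{k,k+1}=-\frac{a_k\,w(y_k,y_{k+1})}{\sqrt{\chi_k\chi_{k+1}}}.$$
It satisfies (a) for some $\Lambda\ge2$ independent of $L$ and $n$. All estimates below are in operator norm, and are uniform in $n$, $z$ and $|s|\le6\Lambda$.

We have $K(\gamma+\varepsilon s)=K(\gamma)+\varepsilon sK'(\gamma)+O(\varepsilon^2)$. The second term of (4.3) contributes $O(\varepsilon^2)$ to $K(\gamma)$ and $O(L\varepsilon^2)$ to $K'(\gamma)$. For $k\ne l$, the first term contributes $O(\varepsilon^{|k-l|})$ to the block of $K(\gamma)$ joining wells $k$ and $l$, and $O(\varepsilon^{|k-l|/2})$ to that of $K'(\gamma)$. Summing along rows and columns gives
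$$K(\gamma+\varepsilon s)=\sum_k\big[(1-\varepsilon b_k)K^{y_k}(\gamma)+\varepsilon s\,\partial_\alpha K^{y_k}(\gamma)\big]+\varepsilon K_1+O(\varepsilon^{3/2}).$$
Here $K_1=O(1)$ joins only neighbouring wells. Since $e^{-\kappa(y_{k+1}-y_k)}=\varepsilon a_k$, it satisfies $\langle\phi^{y_k},K_1\phi^{y_{k+1}}\rangle=a_kw(y_k,y_{k+1})$.

Let $\Phi:\mathbb C^n\to\ell^2$ be the isometry with columns $\phi^{y_k}$, and let $\Pi=1-\Phi\Phi^*$. Then $\Pi K\Phi$ and $\Phi^*K\Pi$ are $O(\varepsilon)$, and $\|\Pi K\Pi\|\le\tanh(\kappa/2)+O(\varepsilon)<1$. With $\mathcal D=\operatorname{diag}(\chi_k)$, define $M$ through the Schur complement of $1-K$:
$$\varepsilon\,\mathcal D^{1/2}M(s)\mathcal D^{1/2}=\Phi^*(1-K)\Phi-\Phi^*K\Pi(1-\Pi K\Pi)^{-1}\Pi K\Phi .$$
The expansion gives $M(s)=J-s+O(\varepsilon^{1/2})$, so (b) holds for large $L$.

As $a_k\to0$, (4.3) shows that the part of $K$ joining the first $k$ wells to the others tends to zero uniformly. Without that part the Schur complement is block diagonal. This proves (c).

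For real $s\le-3\Lambda-1$ we have $M(s)\ge\frac12$. So $1-K$ is positive definite, uniformly in $n$ and $z$. The nonnegative operators $K$ and $\alpha G_\alpha^{1/2}BG_\alpha^{1/2}$ have the same norm, and (i) follows. Moreover,
$$(A-\alpha R)^{-1}=G_\alpha+\alpha G_\alpha B^{1/2}(1-K)^{-1}B^{1/2}G_\alpha .$$
The first well occupies only the state $L$. Hence $\phi^{y_1}=e_L$ and $[(1-K)^{-1}]_{LL}=[M^{-1}]_{11}/(\varepsilon\chi_1)$. On $\{i\ge L\}$, both $G_\alpha e_{c-1}$ and $G_\alpha e_L$ are multiples of $e^{-\kappa_\alpha i}$. Therefore
$$B^{1/2}G_\alpha e_{c-1}=\vartheta\,Ke_L,\qquad\vartheta=\frac{G_\alpha(L,c-1)}{\alpha\sqrt{B_L}\,G_\alpha(L,L)}.$$
Since $K(1-K)^{-1}K=(1-K)^{-1}-1-K$, we obtain (ii) with
$$f_1=G_\alpha(c-1,c-1)-\alpha\vartheta^2\big(1+\alpha B_LG_\alpha(L,L)\big),\qquad f_2=\frac{\alpha\vartheta^2}{\varepsilon\chi_1}.$$
These are analytic because, by (4.3), $G_\alpha(L,L)\ne0$ near $\gamma$ for large $L$. ∎

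## 5 Exact tail asymptotics for $T(x)$

We begin with the lower bound and its sharpness.

**Theorem 5.1.** *Let the rates be admissible, and let $V$ be regularly varying with index $-\beta<0$. If $0<\liminf T/V\le\limsup T/V<\infty$, then*
$$\frac{\limsup_{x\to\infty}T(x)/V(x)}{\liminf_{x\to\infty}T(x)/V(x)}\ \ge\ \Omega(q)>1,\qquad q=\varrho^{-1/(\beta+1)}.$$
*In particular, no admissible rates make $T$ regularly varying with a negative index.*

*Proof.* Lemmas 3.1 and 3.2 give the bound $\Omega(p)$ for every $p\in(1,q)$. Let $p\uparrow q$. For the last assertion take $V=T$. ∎

**Theorem 5.2.** *Let $\beta>0$ and $q=\varrho^{-1/(\beta+1)}$. Put $r_i=i-c$ for $i<c$ and $r_{c+j}=rq^j$ for $j\ge0$, with $r>0$ small enough for admissibility. Then there are $C,u>0$ such that*
$$T(x)\sim Cx^{-\beta}\Theta_q(ux).$$
*Thus equality holds in Theorem 5.1 with $V(x)=x^{-\beta}$.*

*Proof.* Such an $r$ exists because $\varrho q=q^{-\beta}<1$.

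*Step 1: an upper bound.* Let $\ell_j$ be the time spent in $c+j$ before $c-1$ is hit. From $c+i$, we have $\ell_j>0$ with probability at most $\varrho^{(j-i)^+}$. Given this event, $\ell_j$ is exponential with rate at least $c\mu-\lambda$.

Start from $c$. If $\ell_k=0$ and $\ell_{k-d}\le q^{d/2}$ for $1\le d\le k$, then $U\le Cq^k$. Hence
$$P\{U>Cq^k\}\le\varrho^k\Big(1+\sum_{d\ge1}\varrho^{-d}e^{-(c\mu-\lambda)q^{d/2}}\Big)=O(q^{-(\beta+1)k}).$$
Consequently $I(x):=E(U-x)^+=O(x^{-\beta})$.

*Step 2: a scaling limit.* Before moving from $c$ to $c-1$, the chain makes a geometric number of excursions above $c$, with mean $\varrho$. Each contributes an independent copy of $qU$. The function $y\mapsto(y-qx)^+$ is superadditive on $[0,\infty)$, so
$$I(qx)\ge\varrho qI(x)=q^{-\beta}I(x).$$
Thus $I_k(x)=q^{k\beta}I(q^kx)$ increases in $k$. By Step 1 it has a finite positive limit $I_\infty$, and $I_\infty(qx)=q^{-\beta}I_\infty(x)$.

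*Step 3: identification of the limit.* We have $r\alpha_1R_+^{-1}\le\mathcal J\le r\alpha_2R_+^{-1}$. So $\mathcal J$ is compact and injective. By the min–max principle, its eigenvalues in decreasing order lie in the intervals $[\alpha_1q^{-j},\alpha_2q^{-j}]$, $j\ge0$. By (2.3), $I_k$ is the Laplace transform of a positive measure with at most $m+C$ support points in $(1,q^m)$, for all $k$ and $m$.

By the continuity theorem [7, XIII.1], these measures converge vaguely to a measure with transform $I_\infty$, and the limit obeys the same count. It has no atom at $0$, since $I_\infty(\infty)=0$. Its support in $(0,\infty)$ is invariant under multiplication by $q^{\pm1}$, so the count forces it to be a single orbit $\{uq^j:j\in\mathbb Z\}$. By scaling, the masses are proportional to $q^{j\beta}$. Hence $I_\infty(x)=Cx^{-\beta}\Theta_q(ux)$, and Dini's theorem on $[1,q]$ gives $I\sim I_\infty$.

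*Step 4: passage to $T$.* The function $I$ satisfies (A.1), and $E(U-D-x)^+=EI(x+D)\sim I(x)$ by dominated convergence. Lemma A.1(ii) gives $P\{W>x\}\sim I(x)/(ED-EU)$.

Under $P$, let $Y$ be the value of $S$ when $c-1$ is first hit. Then $T(x)=P\{Y+W>x\}$, with $Y$ and $W$ independent. Also $Y^+=\sum_jrq^j\ell_j$ and $P\{\ell_j>0\}\le C(j+1)\varrho^j$. Minkowski's inequality gives $E(Y^+)^p<\infty$ for $1\le p<\beta+1$. Therefore, for $0<\delta<1$,
$$(1-o(1))P\{W>(1+\delta)x\}\le T(x)\le P\{W>(1-\delta)x\}+o(x^{-\beta}).$$
Letting $\delta\downarrow0$ gives $T(x)\sim P\{W>x\}$. ∎

Once the decay rate is positive, the obstruction of Theorem 5.1 disappears.

**Theorem 5.3.** *Let the rates (1.1) be admissible with decay rate $\alpha^*$. Let $0<\gamma<\alpha^*$, and let $L$ be a sufficiently large integer. For every completely monotone $h>0$ with $\log h(x)=o(x)$, there are regular rates and $C>0$ such that*
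$$T(x)\sim C\,h(x)e^{-\gamma x}.$$
*These rates differ from (1.1) only at states $i\ge L$, and at no more than two of any $L-1$ consecutive states. They satisfy $r\le r_i\le r+2\sqrt{\Delta(\gamma)}/\gamma$ for $i\ge c$.*

*Proof.* By Bernstein's theorem, $h(x)e^{-\gamma x}=\int e^{-ux}\nu(du)$ with $\min\operatorname{supp}\nu=\gamma$. Restrict $\nu$ to $[\gamma,\gamma+\varepsilon/(2\Lambda)]$ and normalize it. This changes the asymptotics only by a constant factor.

Choose probability measures $\nu_n\to\nu$ weakly, with $\nu_n$ consisting of exactly $n$ atoms in this interval. Apply Lemmas 4.2 and 4.3 in the variable $s=(\alpha-\gamma)/\varepsilon$. They give rates $R^{(n)}$ of the form (4.5) whose measure $\sigma_z$ is proportional to the rescaled $\nu_n$.

Pass to a subsequence along which $R^{(n)}$ converges entrywise to some $R$, while $b_1$, the mass of $\sigma_z$ and $F_z$ also converge. By (4.4) and (4.5), $R$ has the stated size and sparsity. It is therefore regular when $L$ is large.

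For $\alpha$ in the interval of Lemma 4.3, the operators $A-\alpha R^{(n)}$ converge strongly and are uniformly positive definite. So their inverses converge strongly. Let $\omega$, $v$ and $W$ belong to the limit rates. Lemma 4.1(iii), Lemma 4.3(ii) and (4.2) show that $Ee^{\alpha W}<\infty$ and
$$v(\alpha)\Big(P\{W=0\}+\int\frac{u\,\omega(du)}{u-\alpha}\Big)=Cf_2(\alpha)\int\frac{\nu(du)}{u-\alpha}+f_3(\alpha),$$
where $f_3$ is analytic in the disc $|\alpha-\gamma|<4\Lambda\varepsilon$.

Finiteness of $Ee^{\alpha W}$ shows that $\omega$ has no mass below $\gamma-(3\Lambda+1)\varepsilon$. The identity continues analytically to the nonreal points of the disc. Stieltjes inversion gives $v(u)\,u\,\omega(du)=Cf_2(u)\nu(du)$ on its real diameter. So on $(0,\gamma+4\Lambda\varepsilon)$, the measure $\omega$ has a positive continuous density with respect to $\nu$. Now (4.1) and Lemma 4.1(ii) complete the proof. ∎

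**Theorem 5.4.** *Fix $\lambda,\mu,c$ with $\varrho<1$, and let $f$ be a positive function. There are regular rates and $C>0$ with $T\sim Cf$ if and only if $f$ is asymptotically equivalent to a completely monotone function that is $O(e^{-\delta x})$ for some $\delta>0$.*

*Proof.* Necessity is Lemma 4.1. For sufficiency, write $f(x)\sim h(x)e^{-\gamma x}$ with $\gamma>0$ and $h$ as in Theorem 5.3.

For the rates (1.1), $U/r$ is an $M/M/1$ busy period with service rate $c\mu$, so $Ee^{\alpha_1U}=\varrho^{-1/2}$. As $r\downarrow0$ we have $\alpha_1\to\infty$, while the law of $D$ is unchanged. Hence, for small $r$,
$$\varrho^{-1/2}Ee^{-\alpha_1D}<1.\tag{5.1}$$
This implies admissibility, by Jensen's inequality. It also implies $Ee^{\alpha_1W}<\infty$, so $\alpha^*=\alpha_1$. Choose $r$ so small that also $\alpha_1>\gamma$, and apply Theorem 5.3. ∎

## 6 Special cases

### 6.1 Tails of the form $Cx^se^{-\alpha x}$

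The function $x^s$ is completely monotone for $s\le0$, while every completely monotone function is nonincreasing. So regular rates with $T(x)\sim Cx^se^{-\alpha x}$ for some $C>0$ exist exactly when
$$\alpha>0\quad\text{and}\quad s\le0.$$
In particular, $k\ge2$ never occurs in (1.2). Prefactors such as $1/\log(1+x)$ and $\exp(-x^\theta)$ with $0<\theta<1$ do occur. By Theorem 5.1, the boundary case $\alpha=0$, $s<0$ occurs for no admissible rates.

### 6.2 Small perturbations of constant rates

Suppose that $\alpha^*=\alpha_1$, as in the second and third cases of (1.2). Since $\Delta(\gamma)\to0$ as $\gamma\uparrow\alpha_1$, the perturbation in Theorem 5.3 can be made uniformly small. An arbitrarily small and sparse increase of the rates then produces any prefactor $h$ allowed in that theorem, with a decay rate arbitrarily close to $\alpha^*$.

By (5.1), this situation arises for every $c$ when $r$ is small. For $c=1$, condition (5.1) reads $(1+r)^2<\mu/\lambda$. In that range the point $\mu/(r+1)-\lambda$ of [13, Section 6.1] is a zero on the other branch of the kernel and is not the decay rate.

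### 6.3 The size of the forced oscillation

Formula (3.1) and Stirling's formula give, for fixed $\beta$,
$$\log\big(\Omega(q)-1\big)\sim-\frac{\pi^2(\beta+1)}{\log(1/\varrho)}\qquad(\varrho\uparrow1).$$
For $\beta=1$, one finds $\Omega(q)\approx1.26$ at $\varrho=0.01$ and $\Omega(q)-1\approx2\times10^{-11}$ at $\varrho=0.5$. At moderate loads the tail can thus look numerically like an exact power law, although Theorem 5.1 excludes one.

## 7 Concluding remarks

The three types in [13] come from the constancy of the rate above the threshold. Among regular rates, the only restrictions on the shape of the tail are exponential decay and asymptotic complete monotonicity.

For power tails, the driving queue itself sets a limit. Its first $N$ states govern the tail up to a level of about $q^N$ but supply only $N$ exponentials, and this count determines the sharp constant $\Omega(q)$.

Two questions remain open. The rates in Theorem 5.3 need not be monotone or convergent, and we have not determined the possible prefactors under either restriction. Nor have we characterized the attainable heavy tails that decay faster than every power.

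## Appendix A: Quoted results

**Lemma A.1.** *Consider a random walk with step law $F$, finite mean $-a<0$ and supremum $W$. Let $G_+$ be the defective law of its strict ascending ladder height. Let $\mathcal U_-$ be the renewal measure on $(-\infty,0]$ of its weak descending ladder heights.*

*(i) ([2, Chapter VIII], [7, Chapter XII].) The law of $W$ is proportional to $\sum_{n\ge0}G_+^{*n}$. On $(0,\infty)$ we have $G_+=\mathcal U_-*F$. Moreover, $\sum_{n\ge0}F^{*n}=\mathcal U_-*\sum_{n\ge0}G_+^{*n}$.*

*(ii) (Pakes–Veraverbeke; see [8, Chapters 2 and 5].) Suppose that $I(x)=\int_x^\infty F((y,\infty))\,dy$ is positive and*
$$\lim_{\delta\downarrow0}\liminf_{x\to\infty}I((1+\delta)x)/I(x)=1.\tag{A.1}$$
*Then $P\{W>x\}\sim I(x)/a$.*

**Lemma A.2** ([15, Chapter 7]). *A function has the form $\int_{[0,\infty)}(u-\alpha)^{-1}\eta(du)$ with $\eta$ a positive measure if and only if it is analytic off $[0,\infty)$, has nonnegative imaginary part in the upper half-plane, is nonnegative on $(-\infty,0)$, and tends to $0$ at $-\infty$.*
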